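# Polynomial rates of deconvolution for denoising score matching under generic manifold assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recovery of a distribution on a smooth $d$-dimensional surface in $\mathbb R^D$ from $n$ samples corrupted by Gaussian noise of constant variance. The minimax rate in this problem is logarithmic. We show that typical surfaces in high dimension behave very differently. If an arbitrary Hölder generator is perturbed by a small smooth Gaussian field, then $D^{\Theta(k^2)}$ samples are necessary and sufficient for Wasserstein accuracy $D^{-k}$. Equivalently, for $\log n\le D\le n^c$ the optimal rate is $\exp\{-\Theta(\sqrt{\log n\log D})\}$, which is polynomial when $D$ is a power of $n$. The rate is attained by denoising score matching without knowledge of the noise level. For a known noise level, it is also attained in polynomial time. The main step is a proof that every distribution on a generic surface is stably determined, up to $D^{-k}$, by its moments of order $\mathcal O(k)$.

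## 1. Introduction

Score-based generative models learn a distribution by reversing the Ornstein–Uhlenbeck process
$$\mathrm dX_t=-X_t\,\mathrm dt+\sqrt2\,\mathrm dW_t$$
started from the data. The reversal requires the scores of the marginals of $X_t$, which are usually fitted by denoising score matching (Vincent, 2011). Statistical theory attributes the success of this procedure to low intrinsic dimension (Oko et al., 2023; Tang and Yang, 2024; Azangulov et al., 2024). Yakovlev and Puchkin (2025) brought noise into this theory through the model
$$Y_i=g^*(U_i)+\sigma\xi_i,\qquad U_i\sim\mathrm{Un}([0,1]^d),\quad \xi_i\sim\mathcal N(0,I_D),\quad 1\le i\le n, \tag{1}$$
with a bounded $\beta$-Hölder generator $g^*$. They estimated the score at the rate $n^{-2\beta/(2\beta+d)}$ with constants polynomial in $D$, so that $D$ may be a small power of $n$. Yakovlev et al. (2026) obtained the same rate for implicit score matching.

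These results concern the law of $Y_i$. A sampler for this law also reproduces the noise, whose norm $\sigma\sqrt D$ is far larger than that of the signal. One would often prefer to learn the law $\mu^*$ of $g^*(U)$. This is the purpose of training diffusion models on corrupted data (Daras et al., 2024; Kawar et al., 2024). The existing theory for this task is discouraging.

- Minimax rates of Gaussian deconvolution are logarithmic for densities (Carroll and Hall, 1988; Fan, 1991) and in the Wasserstein distance (Dedecker and Michel, 2013). On this basis, Lu et al. (2025) argue that learning a diffusion model from noisy samples alone is practically infeasible.
- The manifold assumption does not remove the obstacle. Genovese et al. (2012) proved a lower bound of order $1/\log n$ in the Hausdorff distance. The algorithm of Fefferman et al. (2023) for large noise uses a sample size exponential in $(\sigma/\varepsilon)^2$ to reach accuracy $\varepsilon$.
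- High dimension is known to help when it reduces the effective noise (see, for example, Chakraborty and Dunson, 2026). In (1) the signal stays in a ball of fixed radius, so this effect is absent.
- High dimension also helps for finite mixtures with generic centres (Hsu and Kakade, 2013; Anderson et al., 2014; Bhaskara et al., 2014). These works are the closest to ours, but their sample size grows with the number of components. They do not apply to a continuum, since the error of discretizing a surface exceeds the error that their guarantees tolerate.

**Our contribution.** We perform a smoothed analysis of (1). An adversary chooses a generator, which is then perturbed by a smooth random field of amplitude as small as $1/D$. The samples are drawn from the perturbed generator.

- We prove that moments of order $\mathcal O(k)$, known to precision $D^{-\mathcal O(k^2)}$, determine any distribution on the perturbed surface up to $D^{-k}$. The competing measure is arbitrary.
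- We deduce that denoising score matching over mixture scores recovers $\mu^*$ at the rate $\exp\{-c\sqrt{\log n\log D}\}$. It needs neither clean samples nor the value of $\sigma$. For $D=n^\theta$ with a small $\theta>0$ the rate is $n^{-c\sqrt\theta}$. To our knowledge, this is the first polynomial rate of Gaussian deconvolution on an unknown nonparametric surface at a constant signal-to-noise ratio.
- For known $\sigma$, we attain the same rate by a polynomial-time algorithm based on linear algebra.
- We show that no estimator can improve this rate, apart from the constant $c$, even if it knows the unperturbed generator.

**Notation.** Multi-indices are bold. We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B(x,r)$ for a closed Euclidean ball, and $\mathcal N_v=\mathcal N(0,vI_D)$. The vector $\xi$ is always standard Gaussian, and $W_1$, $W_2$ are the Wasserstein distances. We put $\alpha=\beta\wedge1$. Positive constants $c,C,C_0,\dots$, including those hidden in $\lesssim$ and $\mathcal O$, depend only on $d,\beta,H$ and on the parameter $\gamma$ introduced below. The values of $c$ and $C$ may change between occurrences. Throughout, $D$ exceeds a sufficiently large such constant, and $k$ is an integer.

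**Paper structure.** Section 2 collects definitions and standard facts. Section 3 states the results, and Section 4 discusses the worst case and open questions. Section 5 outlines the arguments. Complete proofs are in the appendices.

## 2. Preliminaries and notations

**Denoising score matching.** Given $X_0$, the variable $X_t$ has the law $\mathcal N(m_tX_0,\sigma_t^2I_D)$, where $m_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$. The loss of a score candidate $s$ is
$$\ell(s,y)=\int_{t_0}^T\mathbb E\left[\Big\|s(X_t,t)+\frac{X_t-m_ty}{\sigma_t^2}\Big\|^2\,\Big|\,X_0=y\right]\mathrm dt .$$
Let $\mathsf p_t$ and $\mathsf q_t$ be the marginals of two such processes whose initial laws have the form $\nu*\mathcal N_v$, with $\nu$ compactly supported and $v\ge0$. For $0<t_0\le T$, the de Bruijn identity (see, for example, Song et al., 2021) reads
$$\int_{t_0}^T\!\!\int\|\nabla\log\mathsf p_t-\nabla\log\mathsf q_t\|^2\,\mathsf p_t\,\mathrm dy\,\mathrm dt=\mathrm{KL}(\mathsf p_{t_0}\|\mathsf q_{t_0})-\mathrm{KL}(\mathsf p_T\|\mathsf q_T). \tag{2}$$

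**Smoothness classes.** Let $b$ be the largest integer strictly below $\beta$. A map belongs to $\mathcal H^\beta([0,1]^d,\mathbb R^D,H)$ if, for each component, the derivatives of orders $1,\dots,b$ are bounded by $H$ and those of order $b$ are $(\beta-b)$-Hölder in $\|\cdot\|_\infty$ with constant $H$. Such a map is $\alpha$-Hölder from $\|\cdot\|_\infty$ to $\|\cdot\|$ with constant $dH\sqrt D$.

**Matérn fields.** Fix any $\gamma>\beta+d/2$. Let $Z$ be a centred stationary Gaussian field on $\mathbb R^d$ with spectral density $c_Z(1+\|\omega\|^2)^{-\gamma}$. Its paths are $\beta$-Hölder on the cube. Its reproducing kernel Hilbert space is the Sobolev space of order $\gamma$, with an equivalent norm (van der Vaart and van Zanten, 2011).

Let $\|Z\|_*$ be the maximum of the supremum norm of $Z$ on the cube, its $\alpha$-Hölder constant, and the least $H'$ with $Z\in\mathcal H^\beta([0,1]^d,\mathbb R,H')$. By Fernique's theorem we can fix $c_Z=c_Z(d,\beta,\gamma)>0$ so that $\mathbb E\exp(2\|Z\|_*^2)\le e$.

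**Polynomials and moments.** For a polynomial $P$, let $|P|_1$ and $|P|_2$ be the $\ell_1$ and $\ell_2$ norms of its coefficients. There are $\binom{D+q}q\le(D+1)^q$ monomials of degree at most $q$. If $\deg P\le q$, then
$$|PQ|_1\le|P|_1|Q|_1,\quad |P(x)|\le(1\vee\|x\|_\infty)^q|P|_1,\quad |P(x+\cdot)|_1\le(1+\|x\|_\infty)^q|P|_1. \tag{3}$$
The moment discrepancy of two measures is
$$\Delta_r(\mu,\nu)=\max_{|\mathbf a|\le r}\Big|\int x^{\mathbf a}\,\mathrm d(\mu-\nu)\Big|.$$
The Hermite polynomials $\mathrm{He}^v_{\mathbf a}(y)=\mathbb E(y+\mathrm i\sqrt v\,\xi)^{\mathbf a}$ satisfy
$$\mathbb E\,\mathrm{He}^v_{\mathbf a}(x+\sqrt v\,\xi)=x^{\mathbf a},\qquad |\mathrm{He}^v_{\mathbf a}|_1\le(1\vee v)^{|\mathbf a|}\,\mathbf a!. \tag{4}$$
The functions $\mathrm{He}^1_{\mathbf a}/\sqrt{\mathbf a!}$ are orthonormal in $L^2(\mathcal N_1)$. Hence $|P|_1\le D^q\|P\|_{L^2(\mathcal N_1)}$ whenever $\deg P\le q\le D/2$.

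For $P\ne0$ of degree at most $q$, Carbery and Wright (2001, Theorem 8) proved that $\mathbb P(|P(\xi)|\le\epsilon^q\|P\|_{L^2(\mathcal N_1)})\le Cq\epsilon$ with an absolute constant $C$. Therefore, for $1\le q\le D/2$,
$$\mathbb P\big(|P(\xi)|\le(\epsilon/D)^q\,|P|_1\big)\le Cq\epsilon\qquad\text{for all }\epsilon>0. \tag{5}$$

## 3. Main results

**Assumption 3.1.** *Let $g_0\in\mathcal H^\beta([0,1]^d,\mathbb R^D,H)$ be any deterministic map with $\sup_u\|g_0(u)\|\le1$. Let $\eta\in[1/D,1]$ and*
$$g^*=g_0+\frac\eta{\sqrt D}\,(Z_1,\dots,Z_D),$$
*where $Z_1,\dots,Z_D$ are independent copies of $Z$. Given $g^*$, the samples are i.i.d. from the model (1) with $\sigma\in[0,1]$.*

We write $\mathcal M=g^*([0,1]^d)$ and denote by $\mu^*$ the law of $g^*(U)$ given $g^*$. By Markov's inequality, the event $\mathcal E_0=\{\sum_i\|Z_i\|_*^2\le D\}$ has probability at least $1-e^{-D}$. On this event $g^*$ is uniformly within $\eta$ of $g_0$, belongs to the Hölder ball of radius $H+\eta$, and satisfies
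$$\|g^*(u)\|\le2,\qquad\|g^*(u)-g^*(u')\|\le D\,\|u-u'\|_\infty^\alpha. \tag{6}$$
Thus the perturbation preserves the latent dimension and the smoothness. The parameter $\gamma$ is arbitrary, so the perturbation may be much smoother than $g_0$. We impose no condition on the reach, on injectivity, or on the density.

### 3.1. Stability of the moment problem

**Theorem 3.2.** *Grant Assumption 3.1. There are an integer constant $C_0$ and an event $\mathcal E\subseteq\mathcal E_0$ of probability at least $1-1/D$ on which the following holds. For all $1\le k\le\sqrt D$, all probability measures $\mu$ on $\mathcal M$, and all probability measures $\nu$ on $\mathbb R^D$ with finite moments,*
$$W_1(\mu,\nu)\le D^{-k}+D^{C_0k^2}\,\Delta_{C_0k}(\mu,\nu).$$

The proof is given in Appendix A. On a segment, $r$ moments determine a measure only up to an error of order $1/r$ (Kong and Valiant, 2017). On a generic surface the error is $D^{-cr}$. The measure $\mu$ may be chosen after the perturbation, and $\nu$ need not be low-dimensional. Consequently, an estimator that fits the moments does not have to enforce any manifold structure.

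### 3.2. Deconvolution by denoising score matching

**Definition 3.3 (the class of mixture scores).** *For $\vartheta=(x_1,\dots,x_K,v)\in\Theta_K=\mathcal B(0,2)^K\times[0,1]$, put $v_t=m_t^2v+\sigma_t^2$ and*
$$s_\vartheta(y,t)=-\frac y{v_t}+\frac{m_t}{v_t}\cdot\frac{\sum_jx_j\exp\{-\|y-m_tx_j\|^2/(2v_t)\}}{\sum_j\exp\{-\|y-m_tx_j\|^2/(2v_t)\}}.$$

This class has the outer form used by Yakovlev and Puchkin (2025), including the trainable noise level, with a softmax layer in place of their ReLU network. Each $s_\vartheta$ is the exact score of an Ornstein–Uhlenbeck flow. It therefore satisfies the consistency condition that Daras et al. (2024) encourage through an additional loss. We consider
$$\widehat\vartheta=(\widehat x_1,\dots,\widehat x_K,\widehat v)\in\operatorname*{argmin}_{\vartheta\in\Theta_K}\Big\{\frac1n\sum_{i=1}^n\ell(s_\vartheta,Y_i)-\lambda v\Big\},\qquad\widehat\mu=\frac1K\sum_{j=1}^K\delta_{\widehat x_j}.$$
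The term $-\lambda v$ favours the largest noise level compatible with the data, in the spirit of Lindsay (1989).

**Theorem 3.4.** *Grant Assumption 3.1. Take any $t_0\in[1/D,1]$, and let $T=\log n$, $K=\lceil\sqrt n\rceil$ and $\lambda=n^{-\alpha/(12d)}$. There is a constant $C$ such that, if $1\le k\le\sqrt D$ and $n\ge D^{Ck^2}$, then with probability at least $1-2/D$*
$$W_1(\widehat\mu,\mu^*)\le8D^{-k}\qquad\text{and}\qquad|\widehat v-\sigma^2|\le D^{-k}.$$

The proof is given in Appendix B. Here and below, the probability is over both the perturbation and the sample.

The theorem also yields the score of the clean process, which the training loss never sees. Set the last component of $\widehat\vartheta$ to zero. By (2), the resulting score has integrated squared error on $[t,\infty)$ at most $W_2^2(\widehat\mu,\mu^*)/(4t)\le8D^{-k}/t$.

### 3.3. Deconvolution in polynomial time

We do not claim that $\widehat\vartheta$ can be computed efficiently. The same rate is, however, available at polynomial cost.

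**Theorem 3.5.** *Grant Assumption 3.1 and let $\sigma$ be known. There are a constant $C$ and an algorithm with the following property. If $1\le k\le\sqrt D$ and $n\ge D^{Ck^2}$, then it performs at most $nD^{Ck}$ arithmetic operations and, with probability at least $1-3/D$, returns a discrete probability measure $\widetilde\mu$ with $W_1(\widetilde\mu,\mu^*)\lesssim D^{-k}$.*

The algorithm is described and analysed in Appendix C. It uses the data only through estimates of the moments of $\mu^*$. It therefore applies to any corruption under which moments of order $\mathcal O(k)$ can be estimated to precision $D^{-Ck^2}$.

### 3.4. Lower bound and the optimal rate

**Theorem 3.6.** *Grant Assumption 3.1 with $\sigma\ge1/D$. There are constants $c,C$ such that, if $C\le k\le\sqrt D$ and $n\le D^{ck^2}$, then every estimator $\bar\mu$ satisfies*
$$\mathbb P\big(W_1(\bar\mu,\mu^*)>D^{-k}\big)\ge1-2/D.$$
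*The estimator may depend on $g_0$, $\eta$ and $\sigma$.*

The proof is given in Appendix D. Taking $k\asymp\sqrt{\log n/\log D}$ in the last three theorems gives the following.

**Corollary 3.7.** *Grant Assumption 3.1 with $\sigma\ge1/D$, and let $\log n\le D\le n^c$. With probability at least $1-3/D$, each of $\widehat\mu$ and $\widetilde\mu$ has $W_1$-error at most $\exp\{-c\sqrt{\log n\log D}\}$. With probability at least $1-2/D$, any given estimator has error at least $\exp\{-C\sqrt{\log n\log D}\}$.*

In this range, the rate is polynomial if and only if $D$ grows polynomially with $n$.

The upper bound extends, with a smaller $c$, to estimation of $\mathcal M$ in the Hausdorff distance. By (6), for $r\le1$,
$$\mu^*(\mathcal B(x,r))\ge b(r):=(r/D)^{d/\alpha}\qquad\text{for all }x\in\mathcal M. \tag{7}$$
If $W_1(\nu,\mu^*)<rb(r)/2$, then an optimal coupling moves less than $b(r)/2$ of the mass by $r$ or more. Hence the set
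$$S_\nu=\{x:\nu(\mathcal B(x,2r))\ge b(r)/2\} \tag{8}$$
contains $\mathcal M$ and lies within $3r$ of it.

## 4. A note on the worst case

The perturbation cannot be omitted, as a classical example shows. Let $H\ge2$, fix $\sigma>0$, and let $L_j$ be the Legendre polynomial of a large degree $j$ on $[0,1]$. Consider the densities $1$ and $1+j^{-C}L_j$ on a coordinate segment. By Markov's inequality for derivatives, their quantile functions are admissible generators when $C$ is large. Testing against $L_j$ shows that their $W_1$-distance is at least $j^{-C-3}/6$.

The first $j-1$ moments of these densities coincide. By (15) below, their noisy versions are within $e^{-j}$ in total variation. Thus accuracy $\varepsilon$ requires $\exp(\varepsilon^{-c})$ samples in the worst case, whatever $D$ is. After a perturbation of size $1/D$, the cost falls to $\exp\{\Theta(\log^2(1/\varepsilon)/\log D)\}$.

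Several questions remain open.

- The constants in the two exponents of Corollary 3.7 do not match, and those of the upper bound are too poor for practical use.
- We do not determine the generic rate for $D<\log n$, or the largest admissible power of $n$.
- The proof uses the polynomial decay of the spectrum of $Z$, so it does not cover analytic perturbations.

## 5. Proof sketches of main results

### 5.1. Proof sketch of Theorem 3.2

**Step 1: a polynomial that is small on a difference set.** Take two separated parts of $\mathcal M$. Their difference set has dimension at most $2d/\alpha$. By counting coefficients, some polynomial of degree $q\asymp k$ vanishes to order $q/2$ on a fine net of this set. The perturbation contains an independent translation of one part relative to the other, so the polynomial is not too small at the origin. Anti-concentration plays a similar role in Anderson et al. (2014). Polynomials that nearly vanish on the parameters of a mixture are central to Diakonikolas and Kane (2020).

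**Step 2: separation.** We convert this polynomial into one that is close to $1$ on the first part and close to $0$ on the second. This is a quantitative form of the classical reduction to the diagonal from algebraic geometry.

**Step 3: gluing.** The separating polynomials yield a partition of unity. Its members may be huge in the transition zones, which is the main difference from a finite mixture. We multiply them by Taylor polynomials of a mollified test function, of an order so high that the remainder absorbs this growth. The total error is dominated by a polynomial that is tiny on $\mathcal M$, so it is small under any measure with nearly the same moments. This last passage is the usual sandwiching argument (see Gollakota et al., 2023).

### 5.2. Proof sketches of Theorems 3.4–3.6

For Theorem 3.4, any polynomial bound on the excess risk controls the moments through (2), and Theorem 3.2 applies. For Theorem 3.5, a suitable partition of unity is found by least squares from the denoised moments of Wu and Yang (2020).

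For Theorem 3.6, local moment matching (Ghosal and van der Vaart, 2001; Saha and Guntuboyina, 2020) shows that $D^{l^2-1}$ samples distinguish only $\exp(D^{\mathcal O(l)})$ generators. The perturbation has more entropy than this at a resolution $D^{-\mathcal O(l)}$.

## Appendix A. Proof of Theorem 3.2

**Step 1: a polynomial partition of unity.** The argument rests on the following result, proved in Appendix A.1.

**Proposition A.1.** *Let $1\le k\le D^{3/5}$ and $\delta=D^{-k}$. There is a deterministic integer $\varkappa$ with $100d/\alpha\le\varkappa\le Ck$ such that the following holds with probability at least $1-\delta$. The event $\mathcal E_0$ occurs, and there exist points $c_1,\dots,c_J\in\mathcal M$ and polynomials $\chi_1,\dots,\chi_J$ of degree at most $\varkappa$ with*
$$\sum_j\chi_j\equiv1\ \text{ on }\mathbb R^D,\qquad J\vee\sum_j|\chi_j|_1\le\delta^{-\varkappa/4},$$
*and*
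$$\sum_j|\chi_j(x)|\Big(\delta+\frac{\|x-c_j\|}\delta\Big)^{\varkappa}\le\delta^{\varkappa/2}\qquad\text{for all }x\in\mathcal M. \tag{9}$$

For each $1\le k\le\sqrt D$, apply the proposition with $k+1$ in place of $k$. Let $\mathcal E$ be the intersection of the resulting events. Its probability is at least $1-1/D$. Work on $\mathcal E$, fix $k$, and put $\delta=D^{-k-1}$.

**Step 2: gluing Taylor polynomials.** Let $f$ be 1-Lipschitz with $f(0)=0$, and set $f_\delta(x)=\mathbb Ef(x+\delta\xi)$. Then $|f-f_\delta|\le\delta\sqrt D$. Put one derivative on $f$ and the others on the Gaussian density. The Cauchy–Schwarz inequality then gives, for unit vectors $e$ and all orders $i,|\mathbf a|\ge1$,
$$|\partial_e^if_\delta|\le i!\,\delta^{-i},\qquad|\partial^{\mathbf a}f_\delta|\le\mathbf a!\,\delta^{-|\mathbf a|}.$$
Let $\mathsf T_j$ be the Taylor polynomial of $f_\delta$ at $c_j$ of degree $\varkappa-1$. Since $\|c_j\|\le2$ and $|f_\delta(c_j)|\le3$, we have
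$$|f_\delta(x)-\mathsf T_j(x)|\le\Big(\frac{\|x-c_j\|}\delta\Big)^\varkappa,\qquad|\mathsf T_j|_1\le\Big(\frac{3(D+1)}\delta\Big)^\varkappa\le\delta^{-3\varkappa}. \tag{10}$$
Define two polynomials of degree at most $4\varkappa$:
$$P=\sum_j\chi_j\mathsf T_j,\qquad Q(x)=\frac J\delta\sum_j\chi_j(x)^2\Big(\frac{\|x-c_j\|}\delta\Big)^{2\varkappa}.$$
The $\chi_j$ sum to one, so $f_\delta-P=\sum_j\chi_j(f_\delta-\mathsf T_j)$. By (10) and the Cauchy–Schwarz inequality, $|f_\delta-P|\le\sqrt{\delta Q}\le\delta+Q$. Thus
$$|f-P|\le\delta\sqrt D+\delta+Q\qquad\text{on all of }\mathbb R^D. \tag{11}$$

**Step 3: passage to moments.** By (9), $Q\le J\delta^{\varkappa-1}\le\delta$ on $\mathcal M$. The polynomial $\|x-c_j\|^2/\delta^2$ has $\ell_1$-norm at most $9D/\delta^2\le\delta^{-4}$. Hence (3) and (10) give $|P|_1\le\delta^{-4\varkappa}$ and $|Q|_1\le\delta^{-5\varkappa}$. Integrating (11) against $\mu$ and $\nu$, we obtain
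$$\begin{aligned}\Big|\int f\,\mathrm d(\mu-\nu)\Big|&\le2\delta\sqrt D+2\delta+2\int Q\,\mathrm d\mu+(|P|_1+|Q|_1)\,\Delta_{4\varkappa}(\mu,\nu)\\&\le2\delta\sqrt D+4\delta+\delta^{-6\varkappa}\Delta_{4\varkappa}(\mu,\nu).\end{aligned}$$
The first two terms sum to at most $D^{-k}$, and $\varkappa\lesssim k$. Taking the supremum over $f$ completes the proof. $\square$

### A.1. Proof of Proposition A.1

Put $N=\lceil\delta^{-4/\alpha}\rceil$ and $h=1/N$. Let $L\ge1$ be a constant to be chosen in Step 4, and let $q$ be the least even integer exceeding $48Lkd/\alpha$. For large $D$ we have $q\le D^{2/3}$. The constants $C$, $C_1$ and $C_2$ in Steps 1–4 do not depend on $L$. We repeatedly use $D\le1/\delta$.

**Step 1: a random translation.** Apart from (6), the next lemma is the only property of the perturbation used in this paper. It is proved in Appendix A.2.

**Lemma A.2.** *Let $\mathcal A,\mathcal A'\subset[0,1]^d$ be nonempty sets at $\|\cdot\|_\infty$-distance at least $h>0$. Then $g^*=g'+\rho\,\psi\,\zeta$, where $\zeta\sim\mathcal N(0,I_D)$ is independent of the random map $g'$. The deterministic function $\psi$ equals $1$ on $\mathcal A$ and $0$ on $\mathcal A'$, and the number $\rho$ satisfies*
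$$c\,h^{\lceil\gamma\rceil}D^{-3/2}\le\rho\le D^{-1/2}.$$

Fix $1\le i\le d$ and $0\le j<N$. Apply the lemma to
$$\mathcal A=\{u:u_i\ge(j+1)h\},\qquad\mathcal A'=\{u:u_i\le jh\}.$$
Then $\rho\ge\delta^C$, and
$$g^*(u)-g^*(u')=g'(u)-g'(u')+\rho\zeta\qquad\text{for }u\in\mathcal A,\ u'\in\mathcal A'.$$

**Step 2: a polynomial that is small on the difference set.** Take deterministic nets of $\mathcal A$ and $\mathcal A'$ of radius $(\delta^{2L}/D)^{1/\alpha}$, each with at most $(2D\delta^{-2L})^{d/\alpha}$ points. Let $S$ be the set of differences $g'(u)-g'(u')$ over pairs of net points. Then
$$|S|\le D^{8Lkd/\alpha}<D^{q/6}\le(D/q)^{q/2}\le\binom{D+q}q\Big/\binom{D+q/2}{q/2}.$$
Requiring all derivatives of order less than $q/2$ to vanish on $S$ therefore imposes fewer linear conditions than there are monomials of degree at most $q$. Hence some polynomial $R_0$ with $\deg R_0\le q$ and $|R_0|_1=1$ satisfies all of them. Gaussian elimination selects $R_0$ as a measurable function of $g'$, so it is independent of $\zeta$.

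We have $|R_0(-\rho\,\cdot)|_1\ge\rho^q$. Apply (5) conditionally on $g'$, with $\epsilon=\delta/(4CdNq)$. Also note that
$$\mathbb P(\|\zeta\|_\infty>\sqrt D)\le2De^{-D/2}\le\delta/(4dN),$$
because $\log(N/\delta)\lesssim D^{3/5}\log D$. Thus, outside an event of probability $\delta/(2dN)$,
$$|R_0(-\rho\zeta)|\ge(\epsilon\rho/D)^q\ge\delta^{Cq}\qquad\text{and}\qquad\|\rho\zeta\|_\infty\le1.$$

Put $R(z)=R_0(z-\rho\zeta)/R_0(-\rho\zeta)$. By (3), $|R|_1\le2^q\delta^{-Cq}$. If $z'=g^*(u)-g^*(u')$ for a pair of net points, then $R(z'+\cdot)$ contains only monomials of degree at least $q/2$.

On $\mathcal E_0$, every $z\in g^*(\mathcal A)-g^*(\mathcal A')$ is within $2\delta^{2L}$ of such a point $z'$, and $\|z'\|\le4$. Hence $|R(z)|\le5^q|R|_1(2\delta^{2L})^{q/2}$. We conclude that, for a constant $C_1$,
$$R(0)=1,\qquad|R|_1\le\delta^{-C_1q},\qquad|R|\le\delta^{(L-C_1)q}\ \text{ on }g^*(\mathcal A)-g^*(\mathcal A'). \tag{12}$$
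By the union bound, $\mathcal E_0$ and (12) for all $dN$ pairs $(i,j)$ hold with probability at least $1-\delta/2-e^{-D}\ge1-\delta$. The rest of the proof is deterministic.

**Step 3: separation.** The following lemma is proved in Appendix A.3.

**Lemma A.3.** *Let $E,F\subset\mathcal B(0,2)$ be nonempty compact sets, and let $B,\epsilon>0$. Suppose that $\deg R\le q$, $R(0)=1$, $|R|_1\le B$, and $|R(x-y)|\le\epsilon$ for all $x\in E$ and $y\in F$. Then there is a polynomial $\theta$ of degree at most $2q$ with*
$$|\theta|_1\le D^{2q}B,\qquad\sup_E|1-\theta|\vee\sup_F|\theta|\le D^{2q}\sqrt{\epsilon B}.$$

Together with (12), it provides polynomials $\theta_{i,j}$ with $|\theta_{i,j}|_1\le\delta^{-(C_1+2)q}$. Up to an error $\delta^{(L/2-C_1-2)q}$, the value $\theta_{i,j}(g^*(u))$ equals $1$ if $u_i\ge(j+1)h$ and equals $0$ if $u_i\le jh$.

**Step 4: the partition of unity.** Set $\theta_{i,-1}=1$ and $\theta_{i,N}=0$. For $\mathbf j\in\{0,\dots,N\}^d$, define
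$$\chi_{\mathbf j}=\prod_{i=1}^d(\theta_{i,j_i-1}-\theta_{i,j_i}),\qquad c_{\mathbf j}=g^*(h\mathbf j).$$
These $J=(N+1)^d$ polynomials have degree at most $2dq$, and they sum to one by telescoping.

If $|u_i-hj_i|\ge h$, then at $g^*(u)$ the two terms of the $i$-th factor are both close to $1$ or both close to $0$. By (3), the $\ell_1$-norm of each factor and its supremum on $\mathcal M$ are at most $\delta^{-(C_1+3)q}$. Fix an integer $C_2\ge d(C_1+3)\vee(6d/\alpha)$. Then
$$J\vee|\chi_{\mathbf j}|_1\vee\sup_{\mathcal M}|\chi_{\mathbf j}|\le\delta^{-C_2q},\qquad|\chi_{\mathbf j}(g^*(u))|\le\delta^{(L/2-C_2)q}\ \text{ if }\|u-h\mathbf j\|_\infty\ge h.$$

Now choose $L=48C_2$ and $\varkappa=8C_2q$, so that $C_2q=\varkappa/8$ and $Lq/2=3\varkappa$. All claims except (9) follow. To check (9), let $x=g^*(u)$ and consider the term indexed by $\mathbf j$.

- If $\|u-h\mathbf j\|_\infty<h$, then $\|x-c_{\mathbf j}\|\le Dh^\alpha\le\delta^3$. The term is at most $\delta^{-\varkappa/8}(2\delta)^\varkappa\le\delta^{5\varkappa/8}$.
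- Otherwise, the term is at most $\delta^{3\varkappa-\varkappa/8}(5/\delta)^\varkappa\le\delta^{5\varkappa/8}$.

There are at most $\delta^{-\varkappa/8}$ terms, which proves (9). $\square$

### A.2. Proof of Lemma A.2

Let $\psi$ be the indicator of the $h/2$-neighbourhood of $\mathcal A$, mollified at scale $h/3$. It equals $1$ on $\mathcal A$ and vanishes on $\mathcal A'$ and outside $[-1,2]^d$. Its derivatives up to order $\lceil\gamma\rceil$ are $\mathcal O(h^{-\lceil\gamma\rceil})$. Hence its norm $\|\psi\|_Z$ in the reproducing kernel Hilbert space of $Z$ is $\mathcal O(h^{-\lceil\gamma\rceil})$.

The Gaussian space of $Z_i$ contains a standard normal variable $\zeta_i$ with $\mathbb E\zeta_iZ_i(u)=\psi(u)/\|\psi\|_Z$ for all $u$. The field $Z_i-\zeta_i\psi/\|\psi\|_Z$ is uncorrelated with $\zeta_i$, and therefore independent of it. This gives the decomposition with $\rho=\eta D^{-1/2}/\|\psi\|_Z$, and the lower bound on $\rho$ follows. For the upper bound, take $u\in\mathcal A$ and note that $1/\|\psi\|_Z\le(\mathbb EZ(u)^2)^{1/2}\le1$. $\square$

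### A.3. Proof of Lemma A.3

Let $\Phi(x)\in\mathbb R^M$ be the vector of monomials of degree at most $q$, so that $M\le(D+1)^q$. On $\mathcal B(0,2)$ we have $\|\Phi(x)\|\le(1+\|x\|^2)^{q/2}\le3^q$. Write $R(x-y)=\Phi(x)^\top\Gamma\,\Phi(y)$. The absolute values of the entries of $\Gamma$ sum to at most $2^qB$, and $\Phi(x)^\top\Gamma\,\Phi(x)\equiv1$.

Put $\tau=\sqrt{\epsilon/B}$. Choose $0\le l\le M$ and $y_1,\dots,y_l\in F$ that maximize
$$\tau^{-l}\,\mathrm{vol}\big(\Phi(y_1),\dots,\Phi(y_l)\big).$$
Here $\mathrm{vol}$ is the $l$-dimensional volume of the parallelepiped, equal to $1$ for $l=0$. Let $\Pi$ be the orthogonal projector onto the span of the chosen vectors. Maximality has two consequences.

- Adding a point does not increase the objective, so $\|(I-\Pi)\Phi(y)\|\le\tau$ for all $y\in F$.
- Deleting a point does not increase it, so each $\Phi(y_i)$ is at distance at least $\tau$ from the span of the others.

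Define $\theta(x)=\Phi(x)^\top\Gamma(I-\Pi)\Phi(x)$. Then $|\theta|_1\le M\|\Gamma\|_{\mathrm F}\le D^{2q}B$. The first property gives $|\theta|\le6^qB\tau$ on $F$.

For $x\in E$, write $\Pi\Phi(x)=\sum_ia_i\Phi(y_i)$. The second property gives $|a_i|\le3^q/\tau$. Hence
$$|1-\theta(x)|=|\Phi(x)^\top\Gamma\,\Pi\Phi(x)|=\Big|\sum_ia_iR(x-y_i)\Big|\le M3^q\epsilon/\tau.$$
Both errors are at most $D^{2q}\sqrt{\epsilon B}$. $\square$

## Appendix B. Proof of Theorem 3.4

We condition on a generator from the event $\mathcal E$ of Theorem 3.2. Let $\mathsf p_t^*$ be the marginals of the process started from $\mu^**\mathcal N_{\sigma^2}$. Let $\mathsf q_{\vartheta,t}$ be the density of $K^{-1}\sum_j\mathcal N(m_tx_j,v_tI_D)$, so that $s_\vartheta=\nabla\log\mathsf q_{\vartheta,t}$. Write $\mathcal K_t(\vartheta)=\mathrm{KL}(\mathsf p_t^*\|\mathsf q_{\vartheta,t})$.

**Step 1: a polynomial risk bound.** By (2), $\ell(s_\vartheta,y)$ differs by a constant from
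$$\bar\ell(\vartheta,y)=\mathbb E\big[\log\mathsf q_{\vartheta,T}(X_T)-\log\mathsf q_{\vartheta,t_0}(X_{t_0})\mid X_0=y\big].$$
Moreover, $\mathbb E\bar\ell(\vartheta,Y_1)$ differs by a constant from $\mathcal K_{t_0}(\vartheta)-\mathcal K_T(\vartheta)$. We bound three errors.

*Stochastic error.* Equip $\Theta_K$ with the metric $\max_j\|x_j-x_j'\|\vee|v-v'|$. For $t\ge t_0$ we have $v_t\in[1/D,1]$. The log-density of each Gaussian component at $y$ is therefore bounded by $D^C(1+\|y\|^2)$ in absolute value, and is Lipschitz in $\vartheta$ with the same constant. Both properties pass to $\log\mathsf q_{\vartheta,t}$ and, with a larger $C$, to $\bar\ell$.

In particular, $\bar\ell(\vartheta,Y_1)$ has sub-exponential norm at most $D^C$. A $(1/n)$-net of $\Theta_K$ has log-cardinality $\mathcal O(KD\log n)$. We apply Bernstein's inequality on this net and to $n^{-1}\sum_i\|Y_i\|^2$. With probability at least $1-1/n$, this gives
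$$\sup_{\vartheta}\Big|\frac1n\sum_i\bar\ell(\vartheta,Y_i)-\mathbb E\bar\ell(\vartheta,Y_1)\Big|\le D^Cn^{-1/5}.$$

*Approximation error.* Let $\vartheta^\circ$ have $v=\sigma^2$. Place $\lfloor K^{1/d}\rfloor^d$ of its atoms at the images of a regular grid, where $\lfloor\cdot\rfloor$ is the integer part. Place the remaining atoms, a fraction at most $dK^{-1/d}$, at the origin. By (6), the squared $W_2$-distance from their empirical measure to $\mu^*$ is $\mathcal O(DK^{-\alpha/d})$. Joint convexity of the divergence gives $\mathcal K_{t_0}(\vartheta^\circ)\lesssim D^2n^{-\alpha/(2d)}$.

*Terminal error.* At time $T$, all components have means in $\mathcal B(0,2/n)$ and variances in $[1-n^{-2},1]$. Convexity gives $0\le\mathcal K_T(\vartheta)\le D/n$ for all $\vartheta$.

For $n\ge D^C$, each of the three errors is at most $\lambda^2$. Comparing the objective at $\widehat\vartheta$ and at $\vartheta^\circ$ yields
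$$0\le\mathcal K_{t_0}(\widehat\vartheta)\le4\lambda^2+\lambda(\widehat v-\sigma^2).$$
Consequently,
$$\mathcal K_{t_0}(\widehat\vartheta)\le5\lambda\qquad\text{and}\qquad\widehat v\ge\sigma^2-4\lambda. \tag{13}$$

**Step 2: moments.** Let $w=e^{2t_0}-1\le7$ and $r=C_0k$. Rescaling by $1/m_{t_0}$ turns $\mathsf p^*_{t_0}$ and $\mathsf q_{\widehat\vartheta,t_0}$ into $\mu^**\mathcal N_{\sigma^2+w}$ and $\widehat\mu*\mathcal N_{\widehat v+w}$. By (13) and Pinsker's inequality, their $L^1$-distance is at most $\sqrt{10\lambda}$. Under both laws, monomials of degree at most $r$ have second moments at most $(Cr)^r$. The Cauchy–Schwarz inequality gives
$$\Delta_r(\mu^**\mathcal N_{\sigma^2+w},\ \widehat\mu*\mathcal N_{\widehat v+w})\le D^r\lambda^{1/4}.$$

Put $v_-=\widehat v\wedge\sigma^2$ and $\tau^2=\widehat v-v_-$. Integrating $\mathrm{He}_{\mathbf a}^{v_-+w}$ and using (4), we find
$$\Delta_r(\mu^**\mathcal N_{\sigma^2-v_-},\ \widehat\mu*\mathcal N_{\tau^2})\le D^{2r}\lambda^{1/4}.$$
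By (13), $0\le\sigma^2-v_-\le4\lambda$. Convolution with $\mathcal N_{\sigma^2-v_-}$ therefore changes these moments of $\mu^*$ by at most $4\lambda\,2^rr!$. Hence $\Delta_r(\mu^*,\widehat\mu*\mathcal N_{\tau^2})\le D^{3r}\lambda^{1/4}$. For $n\ge D^{Ck^2}$, Theorem 3.2 now gives
$$W_1(\mu^*,\widehat\mu*\mathcal N_{\tau^2})\le2D^{-k}. \tag{14}$$

**Step 3: the noise level.** By (6), $\mathcal M$ has a $D^{-k}$-net $\{z_j\}$ with at most $D^{Ck}$ points. For fixed $x$, each function $\xi\mapsto\|x+\tau\xi-z_j\|$ is $\tau$-Lipschitz and has mean at least $\tau\,\mathbb E\|\xi\|$. Gaussian concentration gives
$$\mathbb E\min_j\|x+\tau\xi-z_j\|\ge\tau\big(\mathbb E\|\xi\|-\sqrt{2Ck\log D}\big)\ge\tau\sqrt D/2.$$
By (14), the average of the left-hand side over $x\sim\widehat\mu$ is at most $3D^{-k}$. Thus $\tau\sqrt D\le6D^{-k}$.

Since $W_1(\widehat\mu,\widehat\mu*\mathcal N_{\tau^2})\le\tau\sqrt D$, we obtain $W_1(\widehat\mu,\mu^*)\le8D^{-k}$. Finally, $|\widehat v-\sigma^2|\le4\lambda\vee\tau^2\le D^{-k}$. $\square$

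## Appendix C. Proof of Theorem 3.5

Let $\varepsilon=D^{-k}$ and $p=\lceil2d/\alpha\rceil+1$. Let $\pi$ be the projection onto the first $p$ coordinates.

**Step 1: the projection is almost injective.** We follow the standard argument for generic embeddings (Hunt and Kaloshin, 1999). For $r_0\le\varepsilon$, take a net of the cube of radius $(r_0/D)^{1/\alpha}$, with at most $(2D/r_0)^{d/\alpha}$ points.

Consider net points with $\|u-u'\|_\infty\ge(\varepsilon/D)^{1/\alpha}$. Lemma A.2, applied to $\{u\}$ and $\{u'\}$, shows that
$$\mathbb P\big(\|\pi g^*(u)-\pi g^*(u')\|\le3r_0\big)\le(3r_0\varepsilon^{-C})^p.$$
The sum over all such pairs is at most $r_0\varepsilon^{-C}$, with a constant independent of $r_0$. Choose $r_0$ to be a constant power of $\varepsilon$ for which this sum is at most $1/D$. Outside this event, (6) yields the implication
$$x,x'\in\mathcal M,\quad\|\pi x-\pi x'\|\le r_0\quad\Longrightarrow\quad\|x-x'\|\le\varepsilon+2r_0\le3\varepsilon.$$

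**Step 2: discretization.** Let $N=\lceil(r_0\varepsilon)^{-2}\rceil$. For $\mathbf b\in\{0,\dots,N\}^p$, consider the Bernstein polynomials
$$\phi_{\mathbf b}(z)=\prod_{i=1}^p\binom N{b_i}\Big(\frac{2+z_i}4\Big)^{b_i}\Big(\frac{2-z_i}4\Big)^{N-b_i}.$$
On $[-2,2]^p$ they form a nonnegative partition of unity and satisfy $|\partial^{\mathbf a}\phi_{\mathbf b}|\le N^{|\mathbf a|}$. Define
$$w_{\mathbf b}=\int\phi_{\mathbf b}(\pi x)\,\mathrm d\mu^*,\qquad y_{\mathbf b}=\int x\,\phi_{\mathbf b}(\pi x)\,\mathrm d\mu^*,\qquad x_{\mathbf b}=\frac{y_{\mathbf b}}{w_{\mathbf b}},\qquad\mu^\circ=\sum_{\mathbf b}w_{\mathbf b}\delta_{x_{\mathbf b}},$$
with $x_{\mathbf b}=0$ if $w_{\mathbf b}=0$.

Draw $X\sim\mu^*$, and then a label $\mathbf B$ with probabilities $\phi_{\mathbf b}(\pi X)$. Let $X'$ be a conditionally independent copy of $X$ given $\mathbf B$. Given $X$, the variable $4B_i/N-2$ has mean $X_i$ and variance at most $4/N$. Hence $\mathbb E\|\pi X-\pi X'\|\le4\sqrt{p/N}$. By Step 1 and Markov's inequality,
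$$W_1(\mu^*,\mu^\circ)\le\mathbb E\big\|X-\mathbb E[X\mid\mathbf B]\big\|\le\mathbb E\|X-X'\|\le3\varepsilon+16\sqrt p\,\varepsilon.$$
It remains to estimate $w_{\mathbf b}$ and $y_{\mathbf b}$.

**Step 3: moments.** Apply Proposition A.1 with a constant multiple of $k$, chosen so that $\delta\le\varepsilon(N+1)^{-p}/D$. Define a linear functional $\widehat{\mathbb E}$ on polynomials of degree at most $4\varkappa$ by
$$\widehat{\mathbb E}\,x^{\mathbf a}=\frac1n\sum_{i=1}^n\mathrm{He}^{\sigma^2}_{\mathbf a}(Y_i).$$
By (4) these estimates are unbiased, and each has variance at most $(C\varkappa)^{4\varkappa}/n$. Let $n\ge D^{Ck^2}$. By Chebyshev's inequality and the union bound, with probability at least $1-1/D$,
$$\Big|\widehat{\mathbb E}P-\int P\,\mathrm d\mu^*\Big|\le\delta^{8\varkappa}|P|_1\qquad\text{whenever }\deg P\le4\varkappa.$$

**Step 4: learning a partition of unity.** Let $\mathcal Z$ be a grid that forms a $\delta^2$-net of $[-2,2]^p$, with $|\mathcal Z|\le\delta^{-3p}\le\delta^{-\varkappa/8}$. For $z\in\mathcal Z$, put $\omega_z(x)=(\|\pi x-z\|/\delta)^{2\varkappa}$, so that $|\omega_z|_1\le\delta^{-3\varkappa}$. The algorithm finds the minimizer $(\widehat\chi_z)$ of
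$$\widehat F\big((\chi_z)\big)=\sum_{z\in\mathcal Z}\Big(\widehat{\mathbb E}[\chi_z^2\omega_z]+\delta^{2\varkappa}|\chi_z|_2^2\Big)\qquad\text{subject to}\quad\deg\chi_z\le\varkappa,\quad\sum_z\chi_z\equiv1.$$

Let $F$ be the same quadratic form with $\mu^*$ in place of $\widehat{\mathbb E}$. Since $|\chi_z|_1^2\le(D+1)^\varkappa|\chi_z|_2^2$, Step 3 gives $|\widehat F-F|\le F/2$. Thus $\widehat F$ is positive definite, and the minimizer solves a linear system of size $D^{\mathcal O(k)}$.

For comparison, group the polynomials $\chi_j$ of Proposition A.1 according to the grid point nearest to $\pi c_j$, and add them within each group. This gives a feasible family. By (9), its value of $F$ is at most $\delta^\varkappa+\delta^{2\varkappa-\varkappa/2}\le2\delta^\varkappa$. Hence $F((\widehat\chi_z))\le6\delta^\varkappa$. In particular,
$$\sum_z\int\widehat\chi_z^2\,\omega_z\,\mathrm d\mu^*\le6\delta^\varkappa,\qquad\sum_z|\widehat\chi_z|_2^2\le6\delta^{-\varkappa}.$$

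**Step 5: the output.** Let $\mathsf T_{\mathbf b,z}$ be the Taylor polynomial of $\phi_{\mathbf b}$ at $z$ of degree $\varkappa-1$. Since $\sqrt pN\le1/\delta$, it obeys the bounds (10) on $[-2,2]^p$, with $\phi_{\mathbf b}$ in place of $f_\delta$. Put
$$P_{\mathbf b}(x)=\sum_z\widehat\chi_z(x)\,\mathsf T_{\mathbf b,z}(\pi x).$$
By Step 4 and the Cauchy–Schwarz inequality,
$$\int|\phi_{\mathbf b}(\pi x)-P_{\mathbf b}(x)|\,\mathrm d\mu^*\le\sqrt{6|\mathcal Z|\delta^\varkappa}\le\delta/3,\qquad|P_{\mathbf b}|_1\le\delta^{-5\varkappa}.$$
With $\epsilon=D\delta$, the algorithm computes
$$\widetilde w_{\mathbf b}=\epsilon\vee\widehat{\mathbb E}P_{\mathbf b},\qquad\widetilde y_{\mathbf b}=\widehat{\mathbb E}[xP_{\mathbf b}],\qquad\widetilde x_{\mathbf b}=\widetilde y_{\mathbf b}/\widetilde w_{\mathbf b}.$$
It returns the probability measure $\widetilde\mu$ proportional to $\sum_{\mathbf b}\widetilde w_{\mathbf b}\delta_{\widetilde x_{\mathbf b}}$.

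By Step 3, $|\widetilde w_{\mathbf b}-w_{\mathbf b}|\le\epsilon$ and $\|\widetilde y_{\mathbf b}-y_{\mathbf b}\|\le\epsilon$. Hence $\widetilde w_{\mathbf b}\|\widetilde x_{\mathbf b}-x_{\mathbf b}\|\le3\epsilon$ and $\|\widetilde x_{\mathbf b}\|\le5$. For a 1-Lipschitz $f$ with $f(0)=0$, it follows that
$$\Big|\sum_{\mathbf b}\widetilde w_{\mathbf b}f(\widetilde x_{\mathbf b})-\int f\,\mathrm d\mu^\circ\Big|\le5(N+1)^p\epsilon\le5\varepsilon.$$
Normalizing the weights changes the sum by at most another $5\varepsilon$. Together with Step 2, this gives $W_1(\widetilde\mu,\mu^*)\lesssim\varepsilon$.

We used three events, each with failure probability at most $1/D$. Computing the moments takes $nD^{\mathcal O(k)}$ operations, and all other steps take $D^{\mathcal O(k)}$. $\square$

## Appendix D. Proof of Theorem 3.6

Let $l$ be an integer with $2\le l\le k$, to be chosen in Step 2.

**Step 1: the sample distinguishes few generators.** Let $\varphi$ be the standard Gaussian density. For compactly supported probability measures $\nu$ and $\nu'$, the Cauchy–Schwarz inequality and the Hermite expansion give
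$$4\,\mathrm{TV}^2(\nu*\varphi,\nu'*\varphi)\le\int\frac{(\nu*\varphi-\nu'*\varphi)^2}\varphi=\sum_{\mathbf a}\frac1{\mathbf a!}\Big(\int x^{\mathbf a}\,\mathrm d(\nu-\nu')\Big)^2. \tag{15}$$

Partition the cube into $\lceil(2D^{l+1}/\sigma)^{1/\alpha}\rceil^d$ equal cells. Fix a $(\sigma D^{-l}/2)$-net of $\mathcal B(0,2)$ with at most $(9D^l/\sigma)^D$ points. If $g$ satisfies (6), then the image of each cell lies within $\sigma D^{-l}$ of a net point $z$.

For each cell, record this point $z$. Also record the conditional moments of $(g(U)-z)/\sigma$ on the cell, of orders at most $l$, rounded down to multiples of $D^{-2l^2}$. These moments lie in $[-1,1]$, and $\sigma\ge1/D$. Hence there are at most $\exp(D^{C_3l})$ possible records, for an integer constant $C_3$.

Take two generators with the same record, and apply (15) to their rescaled conditional laws on one cell. These laws are supported in $\mathcal B(0,D^{-l})$. Since $\sum_{|\mathbf a|=i}x^{2\mathbf a}/\mathbf a!=\|x\|^{2i}/i!$, the right-hand side of (15) is at most
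$$(D+1)^lD^{-4l^2}+4\sum_{i>l}\frac{D^{-2li}}{i!}\le2D^{-2l^2}.$$
Averaging over the cells, we see that the two laws of $Y_1$ are within $D^{-l^2}$ in total variation.

Choose one representative of each record. We obtain deterministic distributions $\mathsf Q_1,\dots,\mathsf Q_M$ with $\log M\le D^{C_3l}$. On $\mathcal E_0$, the law of $Y_1$ given $g^*$ is within $D^{-l^2}$ of one of them.

**Step 2: a small ball bound.** Let $N=D^{(C_3+1)l}$, and let $u_1,\dots,u_N$ be points of the cube at mutual $\|\cdot\|_\infty$-distances at least $1/N$. Let $\rho_0=cN^{-\lceil\gamma\rceil}D^{-3/2}$ be the corresponding lower bound from Lemma A.2. Put $r=\rho_0/8$ and $b=b(r)$, as in (7). Then $rb/2>D^{-C_4l}$ for a constant $C_4\ge1$.

Let $l$ be the integer part of $k/C_4$. For $k\ge2C_4$ we have $l\ge2$ and
$$D^{-k}<rb/2,\qquad2/b\le D^k\le2^{D-1}.$$

Fix a probability measure $\nu$, and consider the deterministic set $S_\nu$ from (8). A subset of $S_\nu$ with mutual distances exceeding $4r$ has at most $2/b$ points. Hence $S_\nu$ is covered by at most $2/b$ balls of radius $4r$.

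Apply Lemma A.2 to $\{u_j\}$ and $\{u_i:i\ne j\}$. The map $g'$ determines $g^*(u_i)$ for all $i\ne j$. Given $g'$, the vector $g^*(u_j)$ is Gaussian with covariance $\rho^2I_D$ for some $\rho\ge\rho_0$. It falls into a given ball of radius $4r$ with probability at most $(4r/\rho_0)^D=2^{-D}$. Therefore
$$\mathbb P\big(g^*(u_j)\in S_\nu\mid g^*(u_i),\ i\ne j\big)\le1/2.$$
On $\mathcal E_0$, the inequality $W_1(\nu,\mu^*)\le D^{-k}$ forces $\mathcal M\subset S_\nu$. The chain rule gives
$$\sup_\nu\mathbb P\big(\mathcal E_0,\ W_1(\nu,\mu^*)\le D^{-k}\big)\le2^{-N}.$$

**Step 3: conclusion.** Choose $c$ so that $ck^2\le l^2-1$. Then $nD^{-l^2}\le1/D$. By conditioning on its internal randomness, we may assume that $\bar\mu$ is deterministic.

On $\mathcal E_0$, replace the law of the sample by the nearest $\mathsf Q_j^{\otimes n}$, and bound the resulting term by the sum over all $j$. Steps 1 and 2 yield
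$$\begin{aligned}\mathbb P\big(W_1(\bar\mu,\mu^*)\le D^{-k}\big)&\le e^{-D}+\frac1D+\sum_{j=1}^M\int\mathbb P\big(\mathcal E_0,\ W_1(\bar\mu(\mathbf y),\mu^*)\le D^{-k}\big)\,\mathsf Q_j^{\otimes n}(\mathrm d\mathbf y)\\&\le e^{-D}+\frac1D+\exp(D^{C_3l})\,2^{-N}\le\frac2D.\end{aligned}$$
This completes the proof. $\square$
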